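# Non-reciprocal feedback shifts the Maxwell threshold of sparse contact networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when weak non-reciprocal feedback stabilizes a nearly isostatic network with bounded coordination. The passive operator is the unstressed contact Hessian on a random graph, with independent isotropic normals in a fixed dimension $D\ge2$. Every grain has at least $D+2$ contacts, and the coordination law, of mean $Z$, approaches an isostatic law satisfying an explicit counting condition, such as the $2D$-regular law. The feedback is an independent dense Gaussian matrix of strength $\alpha$ whose transposed entries have correlation $\tau$. The large-system limit is taken first. For $-1<\tau<0$ and $\alpha\to0$, we prove that the boundary of linear stability is

$$1-\frac{2D}{Z}=\Big[(1+2\tau)\Big(\frac{\kappa}{1+\tau}\Big)^{2/3}+o(1)\Big]\alpha^{2/3},$$

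where $\kappa>0$ is a constant of the passive network. For $-1<\tau<-1/2$, weak feedback therefore stabilizes the isostatic network and, if $D\ge3$, networks with a positive fraction of floppy modes. In this range the isostatic response is asymptotic to $1/[(2|\tau|-1)\alpha^2]$ in every dimension. For Ginibre feedback, $\tau=0$, the bulk threshold obeys the $3/2$ law of the Wishart–Ginibre model if all grains have at least $D+4$ contacts, and is zero otherwise. For $0<\tau<1$, every nonzero coupling is destabilizing.

## I. Introduction

A frictionless network needs on average $2D$ contacts per grain to be rigid. Near this Maxwell threshold it has many soft modes and a very large response to applied forces [1,2]. In an active material, forces may also depend on displacements in a way that derives from no energy. It is not obvious whether such feedback stiffens the soft modes or makes them grow.

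Hayakawa [3] posed this question and studied it for a Wishart Hessian perturbed by a real Ginibre matrix. In that model the response increases with the coupling, and the bulk spectrum becomes unstable at $\alpha_c=(1-q)^{3/2}$, where $q$ represents $2D/Z$. No stable isostatic state survives. Hayakawa emphasized that a real contact matrix is sparse, that counting contacts does not give the Marchenko–Pastur law, and that the robustness of the threshold remained to be tested.

We replace the Wishart matrix by a Hessian with a bounded number of contacts per grain. We also vary the correlation $\tau$ between the two directions of each feedback coupling. For $-1<\tau<0$, the feedback moves the Maxwell threshold by an amount that we compute to leading order, and the shift changes sign at $\tau=-1/2$. Stability here means that, with probability tending to one, all eigenvalues of the finite matrix lie strictly in the left half-plane. The Ginibre case $\tau=0$ is a borderline at which rare soft grains decide the outcome. For nearly regular networks its $3/2$ law holds for $D\ge4$ and fails for $D=2,3$.

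The passive network is that of Parisi [4] and Benetti et al. [5]. They derived its cavity equations, solved them numerically, and related its low-frequency tails to nearly coplanar contacts. The scaling form of the passive compliance is predicted by effective medium theory [6,7]. We prove the version needed here, together with sharp asymptotics for the inverse-square spectral moment. Peled [8] uses related tree recursions to study the rigidity transition of random graphs.

On the non-Hermitian side, squared resolvents and outliers of deformed Ginibre matrices are treated in Refs. [9,10]. The limiting eigenvalue laws that we use are due to Ho and Zhong [11] and Ho [12]. The spectral edge of a diffusion operator with partially reciprocal couplings was recently studied in a model of wealth dynamics [13].

Section II defines the model and Sec. III states the results. Section IV deduces them from three propositions, which are proved in the appendices.

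## II. Contact network and feedback ensemble

### A. The passive Hessian

Fix integers $D\ge2$ and $d_{\max}>2D$. Let $P$ be a probability law on $\{D+2,\dots,d_{\max}\}$ with mean $Z$, and put

$$q=2D/Z,\qquad \delta=1-q .$$

Take a uniformly random simple graph on $N$ vertices with prescribed degrees whose empirical law tends to $P$. Give each edge an independent uniform unit vector $n_{ij}\in\mathbb R^D$. The Hessian $\mathcal H$ acts on $N_c=DN$ coordinates and is defined by

$$u^T\mathcal Hu=\sum_{\{i,j\}}\big[n_{ij}\cdot(u_i-u_j)\big]^2 . \tag{1}$$

If $\delta<0$, a rank count shows that a positive fraction of its eigenvalues vanish. Our restriction on the degrees allows $\delta<0$ only for $D\ge3$.

We approach jamming by letting $P\to P_0$. The fixed law $P_0$ has mean $2D$ and satisfies

$$\mathbb E_{d\sim P_0}\big(\mathrm{Bin}(d,p)-D\big)_+<Dp^2\qquad(0<p<1). \tag{2}$$

This is a version of Maxwell counting on a rigid core [14]. Its role is to prevent a stiff part of the network from coexisting with a much softer part.

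The regular law $d\equiv2D$ satisfies (2). Indeed, the left side then has derivative $2D\psi(p)$, where $\psi(p)=\Pr(\mathrm{Bin}(2D-1,p)\ge D)$. The function $\psi$ is strictly convex on $[0,1/2]$ and obeys $\psi(1-p)=1-\psi(p)$. Hence $\int_0^p(\psi(t)-t)\,dt<0$ for $0<p<1$.

### B. Feedback and observables

The linear dynamics is $\dot u=\mathcal Mu+f$, with

$$\mathcal M=-\mathcal H+\alpha\mathcal A,\qquad 
\mathbb E\,\mathcal A_{ij}\mathcal A_{kl}=\frac{\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}}{N_c}. \tag{3}$$

Here $\alpha>0$, $|\tau|<1$, and $\mathcal A$ is a centered real Gaussian matrix independent of $\mathcal H$. The case $\tau=0$ is the real Ginibre ensemble.

We call the parameters $(P,\alpha,\tau)$

- **stable** if, for some $c>0$, all eigenvalues of $\mathcal M$ have real part at most $-c$ with probability tending to one as $N\to\infty$;
- **unstable** if, for some $c>0$, at least $cN$ eigenvalues have real part at least $c$ with probability tending to one;
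- **marginal** if the largest real part tends to zero in probability.

As in Ref. [3], the mean-square response to isotropic static forces is

$$J_N=N_c^{-1}\operatorname{Tr}(\mathcal M\mathcal M^T)^{-1}.$$

No regulator is inserted in $J_N$.

## III. Stability and static response

### A. The shifted threshold

The results involve one constant $\kappa\in(0,\infty)$, which depends only on $D$ and $P_0$ and is given by Eq. (B3). Define

$$\Delta=\frac{\delta}{(\kappa\alpha)^{2/3}},\qquad 
\Delta_c(\tau)=\frac{1+2\tau}{(1+\tau)^{2/3}} . \tag{4}$$

**Theorem 1.** *Let $P_0$ have mean $2D$ and satisfy (2). Fix $-1<\tau<0$ and $\varepsilon>0$. For all $P$ in some neighborhood of $P_0$ and all $\alpha$ in some interval $(0,\alpha_1)$, the network is stable if $\Delta\ge\Delta_c+\varepsilon$ and unstable if $\Delta\le\Delta_c-\varepsilon$.*

For $-1/2<\tau<0$, a hyperstatic network is thus stable up to a coupling asymptotic to

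$$\alpha_c=\frac{1+\tau}{\kappa\,(1+2\tau)^{3/2}}\;\delta^{3/2}.$$

For $-1<\tau<-1/2$, we have $\Delta_c<0$. Arbitrarily weak feedback then stabilizes the isostatic network. Slightly hypostatic networks become stable once $\alpha$ exceeds a constant times $|\delta|^{3/2}$.

### B. The response in the stable phase

Put

$$g(b)=\frac{(1-2b)^3}{b(1-b)^2},\qquad 0<b<1 .$$

Since $g'(b)=-(1-2b)^2(1+b)/[b^2(1-b)^3]$, this is a decreasing bijection onto $\mathbb R$.

**Theorem 2.** *Let $P_0$ and $\tau$ be as in Theorem 1. Suppose that $P\to P_0$ and $\alpha\to0$, with $\Delta\to\Delta_\infty\in(\Delta_c,\infty)$. Eventually along this sequence, $J_N$ converges in probability as $N\to\infty$ to a finite number $J$, and*

$$\alpha^2J\longrightarrow\frac{b}{|\tau|-b},\qquad\text{where }\ |\tau|\,g(b)=\Delta_\infty^3,\quad 0<b<|\tau| . \tag{5}$$

*In particular, at isostaticity and for $-1<\tau<-1/2$,*

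$$J\sim\frac1{(2|\tau|-1)\,\alpha^2}. \tag{6}$$

### C. Ginibre and positively correlated feedback

**Theorem 3.** *Let $P$ be any law as in Sec. II A.*

*(a) If $0<\tau<1$, the network is unstable for every $\alpha>0$.*

*(b) If $\tau=0$, there is $\alpha_c(P)\ge0$ such that the network is marginal for $0<\alpha\le\alpha_c$ and unstable for $\alpha>\alpha_c$. If $P$ gives positive weight to some $d\le D+3$, then $\alpha_c=0$.*

*(c) Let $P_0$ be as in Theorem 1. If $P\to P_0$ through laws with $\delta>0$ supported on $d\ge D+4$, then $\alpha_c\sim\delta^{3/2}/\kappa$.*

For example, let most grains have $2D$ contacts and the rest $2D+1$. The Ginibre threshold then follows the $3/2$ law for $D\ge4$ and vanishes identically for $D=2,3$.

## IV. From the passive compliance to the phase diagram

### A. Three ingredients

The empirical spectral measure of $\mathcal H$ converges in probability to a deterministic law $\nu$ (Appendix A). For $s>0$, write

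$$m(s)=\int\frac{\nu(d\lambda)}{\lambda+s},\qquad 
I(s)=\int\frac{\nu(d\lambda)}{(\lambda+s)^2},\qquad 
\beta(s)=\frac{sI(s)}{m(s)}=-\frac{d\log m}{d\log s}.$$

Define $m(0)$ and $I(0)$ by monotone limits, and set $\beta(0)=0$. Let

$$s_*=\inf\{s>0:\alpha^2I(s)<1\}.$$

Then $s_*\le\alpha$ and $m(s_*)\le1/\alpha$. Also $\alpha^2I(s_*)=1$ if $s_*>0$. We may therefore put

$$\gamma:=s_*+\tau\alpha^2m(s_*)=\alpha^2m(s_*)\,\big[\beta(s_*)+\tau\big]. \tag{7}$$

**Proposition 1.** *In (3), let $\mathcal H$ be any sequence of uniformly bounded real positive semidefinite matrices with limiting spectral law $\nu$. Fix $\varepsilon>0$.*

*(a) With probability tending to one, no eigenvalue of $\mathcal M$ has real part above $\gamma+\varepsilon$.*

*(b) If $s_*>0$ or $0\in\operatorname{supp}\nu$, there is $c>0$ such that, with probability tending to one, at least $cN_c$ eigenvalues have real part above $\gamma-\varepsilon$.*

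*(c) If $\gamma<0$, there is a unique $s_0>s_*$ with $s_0=|\tau|\alpha^2m(s_0)$, and in probability*

$$\alpha^2J_N\to\frac{\alpha^2I(s_0)}{1-\alpha^2I(s_0)}=\frac{\beta(s_0)}{|\tau|-\beta(s_0)} .$$

The other two propositions concern the sparse Hessian (1), with $P_0$ as in Theorem 1.

**Proposition 2.** *As $P\to P_0$ and $s\downarrow0$, in any relation to each other,*

$$m(s)\,\big[\delta+q\,s\,m(s)\big]\longrightarrow\kappa .$$

**Proposition 3.** *For every $P$, we have $0\in\operatorname{supp}\nu$. If $P$ charges some $d\le D+3$, then $I(0)=\infty$. Under the assumptions of Theorem 3(c), $I(0)\sim\kappa^2\delta^{-3}$.*

### B. A uniform scaling form

For $s>0$, set $\varrho=\sqrt{\delta^2+4\kappa s}$ and $b(s)=\frac12(1-\delta/\varrho)\in(0,1)$. Thus

$$\delta=(1-2b)\varrho,\qquad \kappa s=b(1-b)\varrho^2 .$$

The positive root of $sm_0^2+\delta m_0=\kappa$ is $m_0=\kappa/[(1-b)\varrho]$. Its logarithmic derivatives with respect to $s$ and $\kappa$ are $-b$ and $1-b$, both bounded by one. Proposition 2 therefore gives $m/m_0\to1$.

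Both $\log m$ and $\log m_0$ have bounded second derivatives in $\log s$. For $m$ this follows from $0\le\beta\le1$ and $0\le s^2m''\le2m$. For $m_0$ it follows from $db/d\log s=b(1-b)(1-2b)$. Comparing difference quotients then shows that the difference of their first derivatives tends to zero. Hence, as $P\to P_0$ and $s\downarrow0$,

$$m(s)\sim\frac{\kappa}{(1-b)\varrho},\qquad \beta(s)-b(s)\to0,\qquad 
\frac{\delta^3m(s)}{\kappa^2s}=(1+o(1))\,g(b(s)). \tag{8}$$

The left side of the last relation equals $\Delta^3\alpha^2m(s)/s$.

### C. Proofs of the theorems

*Proof of Theorem 1.* The function $\Theta(b)=(1-2b)/(1-b)^{2/3}$ decreases strictly from $1$ to $-\infty$ on $[0,1]$. It satisfies $\Theta(b)^3=b\,g(b)$ and $\Theta(|\tau|)=\Delta_c$.

Take any sequence with $P\to P_0$ and $\alpha\to0$. Then $s_*\to0$. Pass to a subsequence along which $\beta(s_*)\to b_*\in[0,1]$.

Suppose first that $b_*>0$. Eventually $s_*>0$, so $\alpha^2m(s_*)/s_*=1/\beta(s_*)$. Equation (8) gives $\Delta\to\Theta(b_*)$.

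Suppose next that $b_*=0$. We claim that $\delta>0$ eventually. If $s_*>0$, this follows from $b(s_*)\to0$. If $s_*=0$, then $m(0)<\infty$, whereas $m_0(s)\to\infty$ as $s\downarrow0$ when $\delta\le0$. Now fix $b'\in(0,1/2)$ and choose $s'$ with $b(s')=b'$. This $s'$ is a constant multiple of $\delta^2$. Since $b(\cdot)$ is increasing for $\delta>0$, eventually $s'>s_*$. Thus $\alpha^2m(s')/s'<1/\beta(s')$, and (8) gives $\liminf\Delta\ge\Theta(b')$. Letting $b'\downarrow0$ yields $\liminf\Delta\ge1$.

By (7), if $\gamma\ge0$ along the sequence then $b_*\ge|\tau|$, and so $\limsup\Delta\le\Delta_c$. If $\gamma\le0$ along the sequence then $b_*\le|\tau|$, and so $\liminf\Delta\ge\Delta_c$. Consequently, near $(P_0,0)$, the condition $\Delta\ge\Delta_c+\varepsilon$ forces $\gamma<0$, and $\Delta\le\Delta_c-\varepsilon$ forces $\gamma>0$. In the latter case $s_*>0$, because $\tau<0$. Proposition 1(a,b) finishes the proof. ∎

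*Proof of Theorem 2.* Eventually $\gamma<0$, so Proposition 1(c) applies. We have $s_0\le\alpha\to0$ and $\alpha^2m(s_0)/s_0=1/|\tau|$. Equation (8) gives $|\tau|\,g(b(s_0))\to\Delta_\infty^3$. Hence $\beta(s_0)$ tends to the root $b$ in (5). This root is below $|\tau|$, because $|\tau|\,g(|\tau|)=\Delta_c^3$. At isostaticity it equals $1/2$. ∎

*Proof of Theorem 3.* Since $0\in\operatorname{supp}\nu$, Proposition 1(a,b) always applies. For $\tau>0$, Eq. (7) gives $\gamma>0$. For $\tau=0$ it gives $\gamma=s_*$, which vanishes exactly when $\alpha\le I(0)^{-1/2}$. The rest is Proposition 3. ∎

## V. Discussion

### A. Amplification or suppression

For $\Delta_\infty>0$, Eq. (5) can be written as

$$\frac{J}{\kappa^2\delta^{-3}}\longrightarrow\frac{|\tau|\,(1-2b)^3}{(|\tau|-b)(1-b)^2}.$$

As $\alpha/\delta^{3/2}$ grows through the stable phase, $b$ increases from $0$ to $\min(|\tau|,1/2)$. The derivative of the right side has the sign of $1-4|\tau|+(1+2|\tau|)b$. The limiting response curve therefore has three regimes.

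| Correlation | Effect of increasing the scaled coupling |
|---|---|
| $-1/4\le\tau<0$ | Amplification up to the instability |
| $-1/2<\tau<-1/4$ | Suppression, then amplification and instability |
| $-1<\tau\le-1/2$ | Suppression throughout |

Both alternatives raised in Ref. [3] thus occur. The stability of floppy networks does not come from a negative symmetric part. On the kernel of $\mathcal H$, the symmetric part of $\mathcal M$ is a large centered Gaussian matrix and has eigenvalues of both signs.

### B. Scope and possible tests

Theorems 1 and 2 use the network only through Proposition 2. For the Wishart law of Ref. [3], the identity $m(\delta+qsm)=1-sm$ gives that proposition with $\kappa=1$. Both theorems therefore hold for the Wishart model as well. For negatively correlated feedback, the dense surrogate gives the correct critical behavior up to one constant. At $\tau=0$ it misses the effect of grains with at most $D+3$ contacts.

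The value $\tau=-1/2$ requires even less. Suppose that any Hessians as in Proposition 1 have a frequency plateau, meaning $\nu([0,\omega^2])\sim c\,\omega$ with $c>0$. Integration gives $m(s)\sim\frac{\pi c}{2}s^{-1/2}$ and $I(s)\sim\frac{\pi c}{4}s^{-3/2}$, so $\beta(s)\to1/2$. Weak feedback is then stabilizing for $\tau<-1/2$, with response (6), and destabilizing for $\tau>-1/2$. This can be tested on simulated packings with no fitted parameter.

Our feedback is dense and independent of the contacts. Our sparse networks are locally tree-like and have no prestress, no rearrangements, and no grains with only $D+1$ contacts. The point $\delta=0$, $\tau=-1/2$ lies on the boundary in Theorem 1 and is not decided. In the marginal range of Theorem 3, we do not determine the sign of the vanishing growth rate of a finite sample.

## VI. Conclusion

On the sparse networks considered here, weak Gaussian feedback with $-1<\tau<0$ moves the stability threshold from $\delta=0$ to $\delta=[\Delta_c(\tau)+o(1)](\kappa\alpha)^{2/3}$. It demands extra contacts when $\tau>-1/2$ and compensates for missing contacts when $\tau<-1/2$. For Ginibre feedback, the $3/2$ law survives at bounded coordination precisely when every grain has at least $D+4$ contacts.

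## Appendix A: Cavity recursion and uniform bounds

### 1. Recursion and contact counting

The graph converges locally in probability to a random tree. Its root $o$ has $d\sim P$ children, and every other vertex has $r$ children, where $\Pr(r=j)=(j+1)P(j+1)/Z$. We have $\|\mathcal H\|\le2d_{\max}$, and each spectral moment is an average of a bounded local function. Hence the spectral measure converges in probability, and

$$m(s)=D^{-1}\,\mathbb E\operatorname{Tr}R_{oo},\qquad R=(s+\mathcal H_{\rm tree})^{-1}.$$

The *branch* at a vertex $k$ consists of $k$ and its descendants. Let $\mathcal H_k$ be its Hessian, without the contact to the parent, and let $n_k$ be the normal of that contact. The compliance of the branch is

$$x_k(s)=n_k^T\big[(s+\mathcal H_k)^{-1}\big]_{kk}\,n_k .$$

By rotation invariance, the function $x_k(\cdot)$ is independent of $n_k$.

A unit spring in series with this branch has stiffness $1/(1+x_k)$. By the Schur complement formula, the resolvent block of a vertex attached to $j$ branches is therefore [4,5]

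$$G^{(j)}=\Big(s+\sum_{k=1}^j\frac{n_kn_k^T}{1+x_k}\Big)^{-1}. \tag{A1}$$

In particular, $R_{oo}=G^{(d)}$, and $x$ has the law of $n^TG^{(r)}n$ for a further independent normal $n$. We assume $0<s\le1$, so that $(1+d_{\max})^{-1}\le x\le1/s$ and $1+x\le Cx$.

At the root, let $\tilde x_k$ be the compliance along $n_k$ when contact $k$ is removed. The Sherman–Morrison formula gives

$$\ell_k:=\frac{n_k^TG^{(d)}n_k}{1+x_k}=\frac{\tilde x_k}{1+x_k+\tilde x_k},\qquad 
\sum_{k=1}^d\ell_k=D-s\operatorname{Tr}G^{(d)}. \tag{A2}$$

For every nonnegative function $\phi$, we have $\mathbb E\sum_k\phi(x_k,\tilde x_k)=Z\,\mathbb E\phi(x,\tilde x)$, where $\tilde x$ is an independent copy of $x$. Put $\Pi=(1+x+\tilde x)^{-1}$. Averaging (A2) and exchanging $x$ with $\tilde x$ yields

$$\mathbb E\,\Pi=\delta+q\,s\,m(s). \tag{A3}$$

### 2. The compliances have a single scale

Let $\mu$ be a median of $x$. Below, constants are uniform in $s\in(0,1]$ and in $P$ near $P_0$. The neighborhood may depend on the stated tolerance or moment order.

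**Lemma 1.** *For each $\varepsilon\in(0,1/2)$ there is $L$ such that $\Pr(x>L\mu)\le\varepsilon$ and $\Pr(x<\mu/L)\le\varepsilon$.*

*Proof.* Let $F$ be the distribution function of $x$. It suffices to find $L$ and $c>0$ such that

$$p:=F(t)\in[\varepsilon,1-\varepsilon]\quad\Longrightarrow\quad F(Lt)-F(t)\ge c .$$

Iterating this a bounded number of times gives the lemma with a larger $L$. If $Lt>1/s$, then $F(Lt)=1$ and the implication holds. So assume $s\le1/(Lt)$.

Call a contact of the root stiff if $x_k\le t$. The number $B$ of stiff contacts has law $\mathrm{Bin}(d,p)$. By symmetry,

$$\mathbb E\sum_{\rm stiff}(1-\ell_k)\ \ge\ Z\,\mathbb E\Big[\mathbf 1_{\{x,\tilde x\le t\}}\frac{x}{x+\tilde x}\Big]=\frac{Zp^2}{2}. \tag{A4}$$

Put $S=\sum_{\rm stiff}n_kn_k^T/(1+x_k)$ and $W=\sum_{\rm stiff}n_kn_k^T$, so that $S\succeq W/(Ct)$. If no $x_k$ lies in $(t,Lt]$, then $(G^{(d)})^{-1}\preceq S+C/(Lt)$. On this event,

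$$\sum_{\rm stiff}\ell_k=\operatorname{Tr}SG^{(d)}\ \ge\ \operatorname{Tr}W(W+C^2/L)^{-1}.$$

As $L\to\infty$, the right side increases to $\operatorname{rank}W=\min(B,D)$. Given $B$, the law of $W$ depends on no other parameter. The complementary event has probability at most $d_{\max}[F(Lt)-F(t)]$. Combining these facts with (A4) gives

$$\frac{Zp^2}{2}\le\mathbb E(B-D)_++\eta(L)+d_{\max}^2\,[F(Lt)-F(t)],$$

where $\eta(L)\to0$ uniformly. By (2) and continuity, $Zp^2/2-\mathbb E(B-D)_+$ is bounded below by a positive constant for $p\in[\varepsilon,1-\varepsilon]$ and $P$ near $P_0$. Taking $L$ large proves the implication. ∎

### 3. Moments

**Lemma 2.** *We have $c\mu\le m(s)\le C\mu$. Moreover,*

$$\mathbb E\|G^{(j)}\|^p\le Cm^p\quad\Big(0<p<\frac{j-D+1}2\Big),\qquad 
\mathbb E\,x^{-p}\le Cm^{-p}\quad(p>0). \tag{A5}$$

*Proof.* We begin with a geometric estimate. Let $w_1,\dots,w_j>0$ be independent of each other and of the normals, with $\mathbb Ew_k^a\le C$ for some $a\in(0,1/2]$. We claim that, for $t\ge1$,

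$$\Pr\Big(\Big\|\Big(\sum_k n_kn_k^T/w_k\Big)^{-1}\Big\|\ge t\Big)\le C\,t^{(D-1)/2-ja}. \tag{A6}$$

On this event some unit vector $e$ has $|n_k\cdot e|\le\sqrt{w_k/t}$ for all $k$. The sphere has a $t^{-1/2}$-net with at most $Ct^{(D-1)/2}$ points. The nearest net point $e'$ satisfies $|n_k\cdot e'|\le(1+\sqrt{w_k})\,t^{-1/2}$ for all $k$. For fixed $e'$, these $j$ events are independent. Each has probability at most $Ct^{-a}$, because $\Pr(|n\cdot e'|\le v)\le Cv^{2a}$. This proves (A6).

*Positive moments.* Order the inputs of $G^{(r)}$ as $x_{(1)}\le\dots\le x_{(r)}$. The correspondingly ordered normals are still independent, uniform, and independent of the inputs. Keeping only the first $D$ contacts gives

$$x\le Cx_{(D)}\Big\|\Big(\sum_{k\le D}n_{(k)}n_{(k)}^T\Big)^{-1}\Big\| .$$

By (A6), the last factor has moments of every order $a<1/2$. Since $r\ge D+1$, we have $x_{(D)}\le\max_{i\ne k}\min(x_i,x_k)$. Hence

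$$\mathbb Ex^a\le C\,\mathbb E\min(x,\tilde x)^a\le C(L\mu)^a+C\Pr(\tilde x>L\mu)\,\mathbb Ex^a .$$

The moment is finite because $x\le1/s$, and Lemma 1 lets us absorb the last term. Thus $\mathbb Ex^a\le C\mu^a$. Applying (A6) with $w_k=(1+x_k)/\mu$ and $a$ close to $1/2$ proves the first bound in (A5), with $\mu$ in place of $m$.

*Negative moments.* We use $1/x=\min\{e^T(G^{(r)})^{-1}e:\ e\cdot n=1\}$ and $s\le1/x_k$. Choose first $e=n$, and then the shortest admissible $e$ orthogonal to $n_{(1)}$. This gives

$$\frac1x\le\frac C{x_{(1)}},\qquad \frac1x\le\frac{CV}{x_{(2)}},\qquad V=\frac1{1-(n\cdot n_{(1)})^2}.$$

The variable $V$ is independent of the inputs, and $\mathbb EV^{1/4}<\infty$ for $D\ge2$. The second inequality implies $\mathbb Ex^{-1/4}\le C\,\mathbb E\min(1/x,1/\tilde x)^{1/4}$. The same absorption as before gives $\mathbb Ex^{-1/4}\le C\mu^{-1/4}$.

Multiplying the $p$-th power of the first inequality by the fourth root of the second gives

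$$\mathbb Ex^{-p-1/4}\le C\,\mathbb Ex^{-p}\;\mathbb Ex^{-1/4}.$$

Induction now bounds all negative moments, again with $\mu$ in place of $m$.

Finally, $m\le C\mu$ follows from the first bound with $p=1$, since $d\ge D+2$. Conversely, $G^{(d)}\succeq c\min_kx_k$, and all inputs are at least $\mu$ with probability at least $2^{-d_{\max}}$. So $m\ge c\mu$. ∎

The bound $\Pi\le1/x$ and the event $\{x,\tilde x\le\mu\}$ show that $c\le m\,\mathbb E\Pi\le C$. By (A3), it follows that

$$m(s)\to\infty,\qquad s\,m(s)\to0\qquad(P\to P_0,\ s\downarrow0). \tag{A7}$$

## Appendix B: The critical recursion and Proposition 2

Consider the homogeneous recursion proposed in Ref. [4],

$$\Phi(\xi_1,\dots,\xi_r)=n^T\Big(\sum_{k=1}^r\frac{n_kn_k^T}{\xi_k}\Big)^{-1}n ,$$

where $r$ has the offspring law associated with $P_0$. It induces a map $T$ on laws on $(0,\infty)$. Applying it to both coordinates of independent pairs, with the same $r$ and the same normals, induces a map $T_2$ on laws on $(0,\infty)^2$. Both maps are weakly continuous. The use of such bivariate recursions follows Aldous and Bandyopadhyay [15].

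**Lemma 3.** *If the law of $(\xi,\eta)$ is fixed by $T_2$, then $\xi/\eta$ is almost surely constant. Any two fixed points of $T$ differ by a scale factor.*

*Proof.* Let $\pi$ be any law on $(0,\infty)$. Attach $d\sim P_0$ independent inputs of law $\pi$ to a vertex. The homogeneous form of (A2) gives

$$\mathbb E\frac{U}{X+U}=\frac{D}{2D}=\frac12\qquad\text{for independent }X\sim\pi,\ U\sim T\pi . \tag{B1}$$

Take $\pi$ to be the law of $\max(\xi,\eta)$, and set

$$U=\Phi\big((\max(\xi_k,\eta_k))_k\big),\qquad U'=\max\big(\Phi((\xi_k)_k),\,\Phi((\eta_k)_k)\big).$$

Monotonicity gives $U\ge U'$. We have $U\sim T\pi$, and $U'\sim\pi$ by the fixed-point assumption. By symmetry, $\mathbb E[U'/(X+U')]=1/2$. Comparison with (B1) forces $U=U'$ almost surely.

Increasing any input changes the inverse matrix in $\Phi$ by a nonzero positive semidefinite matrix. Since $n$ is independent and uniform, $\Phi$ then increases strictly, almost surely. Thus $U>U'$ almost surely on the event $\{\xi_1>\eta_1,\ \xi_2<\eta_2\}$, which must therefore be null. Hence either $\xi\ge\eta$ almost surely or $\xi\le\eta$ almost surely. By homogeneity, the same holds for $(\xi,c\eta)$ for every $c>0$. So $\xi/\eta$ is constant.

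Given two fixed points of $T$, their couplings form a convex, weakly compact set that $T_2$ maps into itself. The Schauder–Tychonoff theorem provides a fixed coupling, and the first part applies to it. ∎

Now let $P\to P_0$ and $s,s'\downarrow0$. By Lemmas 1 and 2, the pair $(x(s)/m(s),\,x(s')/m(s'))$ is tight in $(0,\infty)^2$. By (A1) and (A7), every limit law is fixed by $T_2$. The first bound in (A5), with $p=5/4$, shows that each marginal satisfies

$$\mathbb E\operatorname{Tr}\Big(\sum_{k=1}^d n_kn_k^T/\xi_k\Big)^{-1}=D,\qquad d\sim P_0 .$$

This normalization fixes the scale. So there is exactly one normalized fixed point $\xi$, and Lemma 3 gives

$$\frac{x(s)}{m(s)}\to\xi\ \text{ in law},\qquad 
\frac{x(s')}{x(s)}\,\frac{m(s)}{m(s')}\to1\ \text{ in probability}. \tag{B2}$$

The variables $m\Pi\le m/x$ are uniformly integrable by (A5). Therefore

$$m\,\mathbb E\Pi\longrightarrow\kappa:=\mathbb E\,\frac1{\xi+\tilde\xi}\in(0,\infty), \tag{B3}$$

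where $\tilde\xi$ is an independent copy of $\xi$. Together with (A3), this proves Proposition 2. ∎

## Appendix C: The inverse-square moment and Proposition 3

### 1. Nearly coplanar contacts

Let $W=\sum_{k\le d}n_kn_k^T$ at the root. Then $R_{oo}\succeq(s+W)^{-1}$. Testing $W$ on a unit vector orthogonal to $n_1,\dots,n_{D-1}$ gives

$$\Pr\big(\lambda_{\min}(W)\le\varepsilon\mid d\big)\ge c\,\varepsilon^{(d-D+1)/2}\qquad(0<\varepsilon<1).$$

A gap of $\nu$ at zero would bound $R_{oo}$ almost surely, uniformly in $s$. Hence $0\in\operatorname{supp}\nu$. Moreover, $D\,I(0)\ge\mathbb E\,\lambda_{\min}(W)^{-2}$, which is infinite if $P$ charges some $d\le D+3$.

From now on, $P\to P_0$ with $\delta>0$ and all degrees at least $D+4$. We prove $I(s)\sim\kappa^2\delta^{-3}$ for every choice of $0<s=o(\delta^2)$. Since $s$ may be arbitrarily small, monotone convergence then gives the claim for $I(0)$. Write $m=m(s)\sim\kappa/\delta$ and $h=\kappa/\delta^2$.

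For fixed $b'\in(0,1/2)$, choose $s'$ with $b(s')=b'$, that is,

$$s'=\frac{b'(1-b')}{h\,(1-2b')^2}.$$

By (8), $\delta^3I(s')/\kappa^2\to b'g(b')$. Since eventually $I(s)\ge I(s')$, letting $b'\downarrow0$ gives the lower bound. The upper bound requires control of modes far below the scale $\delta^2$.

### 2. A differentiated sum rule

Put $y=-dx/ds\ge0$. Convexity gives $y\ge[x(s)-x(s')]/(s'-s)$. By (B2) and (8), $x(s')/x(s)\to(1-2b')/(1-b')$ in probability. Hence $y/(hx)$ is bounded below by a quantity tending in probability to $(1-2b')^2/(1-b')^2$. Since $b'$ is arbitrary,

$$\big(1-y/(hx)\big)_+\to0\quad\text{in probability}.$$

We have $x\Pi\le1$ and $\mathbb E\Pi^2\le Cm^{-2}$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\big[(hx-y)_+\Pi^2\big]\le h\,\mathbb E\big[\Pi\,(1-y/(hx))_+\big]=o(m).$$

Differentiating (A3) gives $2\,\mathbb E[y\Pi^2]=q(m-sI)\le m$. On the other hand,

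$$2\,\mathbb E[hx\Pi^2]=h\,(\mathbb E\Pi-\mathbb E\Pi^2)\sim m .$$

These three relations imply $\mathbb E[(y-hx)_+\Pi^2]=o(m)$. With probability at least $1/2$, independently of $(x,y)$, we have $1+\tilde x\le Cm$. Thus

$$\mathbb E\,\frac{(y-hx)_+}{(m+x)^2}=o(m). \tag{C1}$$

### 3. Removing the weight

Apply a unit force $e$ at the root. Let $v$ be a grandchild with parent $k$, and let $f_v$ be the force in the contact $kv$. The branch at $v$ is loaded by $f_vn_v$. Its displacement has squared norm $f_v^2y_v$, and the quadratic form $s+\mathcal H_v$ takes the value $f_v^2x_v$ on it.

Let $F_v$ be the sum of $f_v^2$ over an orthonormal basis of forces $e$. Since the total quadratic form equals $e^TR_{oo}e$, we obtain

$$D\,I(s)=\mathbb E\Big[\|R_{oo}\|_F^2+\sum_k\|R_{ko}\|_F^2+\sum_vF_vy_v\Big],\qquad 
\sum_vF_vx_v\le\operatorname{Tr}R_{oo}. \tag{C2}$$

Here $k$ runs over the children and $v$ over the grandchildren.

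Condition on the degrees of $o$ and $k$. Cut the contact $kv$, let $\hat R$ be the resolvent of the component of $o$, and put $\hat x=n_v^T\hat R_{kk}n_v$. Solving for the contact force gives

$$f_v=\frac{n_v^T\hat R_{ko}\,e}{1+x_v+\hat x}.$$

Cutting the contact $ok$ as well can only increase the resolvent. Thus $\hat R_{oo}\preceq G'$ and $\hat R_{kk}\preceq G''$, where $G'$ and $G''$ are independent matrices of the form (A1). They have at least $D+3$ and $D+2$ branches, respectively. Positivity of $\hat R$ gives $\|\hat R_{ko}\|^2\le\|G'\|\,\|G''\|$. Also, by (A1), $1/\hat x\le C\max_i(1/x_i)$, where $i$ runs over the branches of $G'$ and $G''$. Therefore

$$F_v\le\frac{C\,\|G'\|\,\|G''\|\,\big(1+m\max_i x_i^{-1}\big)^2}{(m+x_v)^2}.$$

The numerator is independent of $(x_v,y_v)$. Its mean is at most $Cm^2$, by (A5) and Hölder's inequality with exponents $5/4$ and $5$. Equation (C1) now gives

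$$\mathbb E\sum_vF_v\,(y_v-hx_v)_+=o(m^3).$$

The first term in (C2) has mean $O(m^2)$ by (A5), because $(d-D+1)/2>2$. So does the second: cutting $ok$ bounds $\|R_{ko}\|^2$ by the product of the norms of two independent matrices of the form (A1), each with at least $D+3$ branches. Using $y_v\le hx_v+(y_v-hx_v)_+$ in (C2), we conclude that

$$I(s)\le hm+O(m^2)+o(m^3)=(1+o(1))\,\kappa^2\delta^{-3}.$$

This proves Proposition 3. ∎

## Appendix D: Finite matrices and Proposition 1

By conditioning and passing to almost surely convergent subsequences, we may take $\mathcal H$ deterministic. We write $\operatorname{tr}$ for the normalized trace.

### 1. The exterior of the spectrum

Extend $m$ to complex arguments, and define

$$K(w)=\int\frac{\nu(d\lambda)}{|w+\lambda|^2},\qquad \Psi(w)=w+\tau\alpha^2m(w),$$

$$\Omega=\{w\in\mathbb C\setminus(-\infty,0]:\ \alpha^2K(w)<1\}.$$

By Fatou's lemma, $\alpha^2K\le1$ on $\overline\Omega$. As in Biane's analysis [16], the Cauchy–Schwarz inequality gives

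$$\alpha^2|m(w)-m(w')|\le|w-w'|\qquad\text{whenever }\alpha^2K(w)\le1,\ \alpha^2K(w')\le1 .$$

Suppose that $\alpha^2K(w)=1$, or that $w$ is real with $\alpha^2K(w)\le1$. In both cases $\alpha^2|\operatorname{Im}m(w)|=|\operatorname{Im}w|$. Take $w'=s_*$, square the last inequality, and cancel the imaginary parts. This gives

$$\alpha^2\,|\operatorname{Re}m(w)-m(s_*)|\le|\operatorname{Re}w-s_*| . \tag{D1}$$

Every $w\in\partial\Omega$ is of one of these two kinds. It also has $\operatorname{Re}w\le s_*$, since $K(w)\le I(\operatorname{Re}w)$ in the right half-plane. By (D1), $\operatorname{Re}\Psi\le\Psi(s_*)=\gamma$ on $\partial\Omega$.

The map $\Psi$ is open on $\Omega$ and continuous on $\overline\Omega$, and $\Psi(w)-w$ is bounded there. Hence $\Psi(\Omega)$ meets the half-plane $\{\operatorname{Re}z>\gamma\}$ in a nonempty, open and relatively closed set. It therefore contains that half-plane.

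### 2. Absence of eigenvalues and the response

We use the following result of Bandeira, Boedihardjo and van Handel [17, Theorem 2.1 and Corollary 2.9]. Let $X=X_0+\sum_eg_eX_e$ be a self-adjoint matrix of size $M$, where the $g_e$ are independent standard Gaussians. Let $X_{\rm free}$ be obtained by replacing the $g_e$ by free semicircular variables, with trace $\varphi$. Put $\sigma^2=\|\sum_eX_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then:

- With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within distance $C[(v\sigma)^{1/2}(\log M)^{3/4}+vt]$ of the spectrum of $X_{\rm free}$.
- For smooth compactly supported $f$, we have $|\mathbb E\operatorname{tr}f(X)-(\operatorname{tr}\otimes\varphi)f(X_{\rm free})|\le C_f(v\sigma)^2$.

We apply this to the Hermitization of $z-\mathcal M$, for which $\sigma=O(1)$ and $v=O(N_c^{-1/2})$.

Fix $z$ with $\operatorname{Re}z>\gamma$, and choose $w\in\Omega$ with $\Psi(w)=z$. The matrix $Q=(w+\mathcal H)^{-1}$ is uniformly bounded. Write $\alpha\mathcal A=\sum_eg_eB_e$. Following the Fock-space method used by Lehner [18], realize the semicircular variables as $l_e+l_e^*$, where the creation operators satisfy $l_e^*l_{e'}=\delta_{ee'}$. Put

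$$L_+=\sum_eB_e\otimes l_e,\qquad L_-=\sum_eB_e\otimes l_e^* .$$

The covariance (3) gives

$$L_-QL_+=\alpha^2\,\mathbb E[\mathcal AQ\mathcal A]=\tau\alpha^2\operatorname{tr}Q+\alpha^2Q^T/N_c .$$

Hence, with an error tending to zero in operator norm,

$$z-\mathcal M_{\rm free}=(1-L_-Q)\,Q^{-1}\,(1-QL_+)+o(1). \tag{D2}$$

The same covariance shows that both $(QL_+)^*(QL_+)$ and $(L_-Q)(L_-Q)^*$ equal $\alpha^2K(w)+o(1)$ in norm. Since $\alpha^2K(w)<1$, all three factors in (D2) have uniformly bounded inverses.

It follows that the least singular value of $z-\mathcal M$ exceeds some $c(z)>0$ with probability tending to one. This singular value is $1$-Lipschitz in $z$, and $\|\mathcal M\|\le C$ with probability tending to one. A finite cover of $\{|z|\le C,\ \operatorname{Re}z\ge\gamma+\varepsilon\}$ proves (a).

For (c), note that $\gamma<0$ forces $\tau<0$. The function $\Psi$ increases strictly from $\gamma$ to $\infty$ on $(s_*,\infty)$, so it has a unique zero $s_0$ there. Take $z=0$ and $w=s_0$. Since $L_-$ annihilates the vacuum vector $\mathbf 1$, the inverse of the product in (D2) maps $u\otimes\mathbf 1$ to

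$$\sum_{j\ge0}(QL_+)^j\,(Qu\otimes\mathbf 1).$$

The terms have different particle numbers and are therefore orthogonal. The normalized squared Hilbert–Schmidt norm of $\mathcal M_{\rm free}^{-1}$ thus tends to

$$I(s_0)\sum_{j\ge0}\big[\alpha^2I(s_0)\big]^j=\frac{I(s_0)}{1-\alpha^2I(s_0)} .$$

Choose a smooth, compactly supported, even function $f$ that equals $t^{-2}$ on an interval $[c,C]$. For suitable $c,C>0$, this interval contains the singular spectrum of $\mathcal M_{\rm free}$ and, with probability tending to one, that of $\mathcal M$. On this event $J_N=\operatorname{tr}f(X)$. The second quoted bound identifies the limit of the mean of $\operatorname{tr}f(X)$. Its variance tends to zero by the Gaussian Poincaré inequality, since it is $O(1/N_c)$-Lipschitz in $(g_e)$. This proves (c).

### 3. Eigenvalues at the edge

For real $u$, let $v(u)=\inf\{t>0:\alpha^2K(u+it)\le1\}$. Thus $v(u)>0$ exactly on the open set $\{u:\alpha^2K(u)>1\}$. Let $\mathsf h$ be a self-adjoint operator with law $\nu$. We use three published results.

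1. The Brown measure of $-\mathsf h+\alpha\mathsf c$, with $\mathsf c$ circular and free from $\mathsf h$, has support equal to the closure of $\{u+it:|t|<v(u)\}$ [11, Theorem 1.1].
2. Replacing $\mathsf c$ by an elliptic element of correlation $\tau$ pushes this measure forward under $u+it\mapsto\operatorname{Re}\Psi(u+iv(u))+i(1-\tau)t$ [12].
3. Suppose that bounded matrices converge in $*$-moments. After addition of an independent Ginibre matrix of fixed positive strength, their eigenvalue distribution converges to the Brown measure of the free sum. This is Theorem 6 of Ref. [19] for complex Ginibre matrices, and it extends to real ones by the universality theorem of Ref. [20].

In law, $\mathcal A=\sqrt{|\tau|}\,\mathcal A'+\sqrt{1-|\tau|}\,\mathcal A''$. Here $\mathcal A'$ is a symmetric or antisymmetric Gaussian matrix, according to the sign of $\tau$, and $\mathcal A''$ is an independent real Ginibre matrix. The matrix $\mathcal A'$ is asymptotically free from $\mathcal H$. By the third result, the eigenvalue distribution of $\mathcal M$ therefore converges in probability to the measure described in the second.

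If $v(u)>0$, then (D1) gives

$$|\operatorname{Re}\Psi(u+iv(u))-\gamma|\le2\,|u-s_*| .$$

It remains to find points with $v(u)>0$ arbitrarily close to $s_*$. If $s_*>0$, every $u\in(0,s_*)$ qualifies.

Suppose instead that $s_*=0\in\operatorname{supp}\nu$. An interval of length $\eta$ that meets $\{\lambda:\alpha^2K(-\lambda)\le1\}$ has $\nu$-mass at most $\eta^2/\alpha^2$. Covering the bounded support of $\nu$ by $O(1/\eta)$ intervals shows that this set is $\nu$-null. So there are points $u$ arbitrarily close to zero with $v(u)>0$.

In both cases the limiting eigenvalue law gives positive mass to the open set $\{\operatorname{Re}z>\gamma-\varepsilon\}$. This proves (b). ∎
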